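\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bO}{\boldsymbol{\Omega}}
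\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\opt}{opt}

\title{Sharp Limits on the Stability of Truncated Hodge Heat Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous simplicial neural networks filter signals with heat kernels of Hodge Laplacians. Their stability guarantee concerns the exact $N\times N$ kernel, but they are implemented with a rank-$K$ eigenvalue truncation, which is discontinuous. We determine how much stability a low-rank implementation can retain. Consider all rules that return a matrix of rank at most $K$ whose spectral-norm error is within a factor $1+\gamma$ of optimal. We prove that the smallest Lipschitz constant of such a rule, as a function of the kernel and in spectral norm, is $(1/\pi+o(1))\ln\mu$ as $\mu=\min\{K,N-K,\ln(1/\gamma)\}\to\infty$. The lower bound does not assume that the rule is spectral, symmetric or equivariant, and eigenvalue shrinkage matches it. For exactly optimal rules on unweighted graphs, with diffusion time $2/N$ and $K\le N^{1/10}$, the same law holds with $\mu=\min\{K,\ln N\}$. In Frobenius norm the cost is larger. For fixed $K$ and $N\to\infty$, deterministic rules with Lipschitz constant $o(\sqrt N)$ lose a factor $\sqrt{K+1}-o(1)$ in worst-case accuracy, and shrinkage attains this factor too.
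\end{abstract}

\section{Introduction}

Simplicial neural networks learn from signals on the nodes, edges and triangles of a simplicial complex \cite{ebli,yang}. Einizade, Thanou, Malliaros and Giraldo \cite{cosimo} introduced a continuous model, COSIMO, whose filters are the heat kernels $e^{-t\bL}$ of the lower and upper Hodge Laplacians. They prove that these filters are stable under perturbations of the incidence matrices \cite[Theorem 4.4]{cosimo}, with a bound that does not involve the number of simplices. To make the filters affordable, they keep only $K$ eigenpairs \cite[Section 4.3]{cosimo}.

The guarantee and the implementation concern different matrices, and the guarantee does not survive the truncation. The two filters $\operatorname{diag}(\frac12\pm\epsilon,\frac12\mp\epsilon)$ are at distance $2\epsilon$, while their rank-one truncations are about $\frac12$ apart, whichever end of the spectrum is kept. This example only rules out one method. A matrix usually has many best rank-$K$ approximations in spectral norm, and more that are nearly best, so a careful choice might avoid the jump. This leads to the question: \textit{can a low-rank filter be as accurate as the best truncation and as stable as the exact kernel?}

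We show that it cannot, and we find the optimal trade-off. Our contributions are the following:
\begin{itemize}
\item We analyze a shrinkage rule that needs $K+1$ eigenpairs and has optimal spectral-norm error. It satisfies the stability bound of \cite{cosimo} up to a factor $\frac1\pi\ln\min\{K,N-K\}+O(1)$. If the error may be $1+\gamma$ times the optimum, a smoothed rule has the factor $\frac1\pi\ln\ln(e/\gamma)+O(1)$ (Section \ref{sec:upper}).
\item Our main result is that no rule improves asymptotically on the smaller of these two Lipschitz constants, including the coefficient $1/\pi$ (Theorem \ref{thm:main}).
\item We find the best accuracy of deterministic rules with a dimension-free Lipschitz constant in every Schatten $p$-norm. The optimal ratio is $(K+1)^{1/p}$ (Corollary \ref{cor:schatten}).
\item For exactly optimal rules, we exhibit the spectral-norm obstruction arbitrarily close to the incidence matrix of a complete $2$-complex, and between unweighted graphs, at explicit diffusion times and ranks (Section \ref{sec:concrete}).
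\end{itemize}

\section{Related Work}

Stability has been studied for discrete simplicial convolutions in \cite{yang} and for continuous ones in \cite{cosimo}. Heat layers computed in a truncated eigenbasis are also used on surfaces \cite{sharp}. Classical perturbation theory controls such a truncation when there is an eigenvalue gap at the cut-off \cite{dk}. We make no gap assumption.

The closest mathematical results concern the matrix absolute value. Kato \cite{kato} showed that it is not Lipschitz in operator norm. Its Lipschitz constant grows logarithmically with the dimension \cite{davies}, and Aleksandrov and Peller \cite{ap} found the sharp double-logarithmic correction in its modulus of continuity. Behind these facts is triangular truncation \cite{kp}, whose norm on $n\times n$ matrices is $\frac1\pi\ln n+O(1)$ \cite{acn,mathias}. Our upper bounds adapt these ideas to a threshold that moves with the input, and our lower bound ends with the classical Hilbert-matrix test. Those works analyze one given matrix function. The new point here is that the obstruction applies to \emph{every} selection from the non-convex set of good low-rank approximations.

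Soft thresholding of singular values is standard \cite{ccs}. Shrinking by the first discarded eigenvalue is the basic step of Frequent Directions, and Proposition \ref{prop:acc} is the type of accuracy bound known from that method \cite{fd}. Cohen \textit{et al.} \cite{cdpw} study Lipschitz nonlinear approximation through the worst error over a class, whereas we compare with the optimum for each input. Woodruff and Zhou \cite{wz} bound the total movement of a near-optimal subspace along a stream of rows, which is a different measure of stability. For Schatten norms we use the idea of Gromov and Milman \cite{gm} that concentration of measure produces approximate invariance. We know of no earlier lower bound on the Lipschitz constants of arbitrary near-optimal low-rank rules.

\section{Preliminaries}

\subsection{Notation and Hodge Heat Filters}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Schatten $p$-norm is $\|\cdot\|_{S_p}$, so $S_2$ is the Frobenius norm. The eigenvalues of a symmetric matrix $\bA$ are $\lambda_1(\bA)\ge\lambda_2(\bA)\ge\cdots$, and $\bA_+$ is obtained by setting the negative ones to zero. The commutator is $[\bX,\bY]=\bX\bY-\bY\bX$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

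\textbf{Heat filters.} Let $\bB_k$ be the incidence matrices of a simplicial complex with $N$ simplices of order $k$. The lower and upper Laplacians are $\bL_{k,d}=\bB_k^\top\bB_k$ and $\bL_{k,u}=\bB_{k+1}\bB_{k+1}^\top$. The filtering operation of \cite{cosimo} maps initial signals $\mathbf x_k,\mathbf x_{k,d},\mathbf x_{k,u}\in\R^N$ to
\begin{equation}\label{eq:filter}
e^{-t_d\bL_{k,d}}(\mathbf x_{k,d}+\mathbf x_k)+e^{-t_u\bL_{k,u}}(\mathbf x_{k,u}+\mathbf x_k).
\end{equation}

\textbf{Perturbations.} The model of \cite{cosimo} adds a real matrix of norm at most $\epsilon$ to an incidence matrix. If this turns the Laplacian $\bL$ into $\tilde\bL$, the proof of \cite[Theorem 4.4]{cosimo} gives
\begin{equation}\label{eq:source}
\|e^{-t\tilde\bL}-e^{-t\bL}\|\le t\delta e^{t\delta},\qquad \delta=2\|\bL\|^{1/2}\epsilon+\epsilon^2.
\end{equation}
That proof applies to any real starting matrix, so it also compares two perturbed complexes. All these filters belong to
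\[
\mathcal H_N=\{\bA\in\R^{N\times N}:\ \bA=\bA^\top,\ \mathbf 0\preceq\bA\preceq\bI\}.
\]
Conversely, $\mathcal H_N$ is the closure of the set of filters $e^{-t\bB^\top\bB}$ with $\bB\in\R^{N\times N}$.

\subsection{Truncation Rules}

Let $1\le K<N$. By the Eckart--Young--Mirsky theorem, the best error of a rank-$K$ approximation of $\bA\in\mathcal H_N$ is $\lambda_{K+1}(\bA)$ in spectral norm. In $S_p$ it is
\[
\opt_{K,p}(\bA)=\Big(\sum_{i>K}\lambda_i(\bA)^p\Big)^{1/p}.
\]

\begin{definition}
A \emph{rank-$K$ rule} is a map $\Phi:\mathcal H_N\to\R^{N\times N}$ with $\rank\Phi(\bA)\le K$ for all $\bA$. For $0\le\gamma\le1$, it is \emph{$\gamma$-optimal} if $\|\bA-\Phi(\bA)\|\le(1+\gamma)\lambda_{K+1}(\bA)$ for all $\bA$. Its \emph{amplification} is
\[
\Lambda(\Phi)=\sup_{\bA\ne\bA'}\frac{\|\Phi(\bA)-\Phi(\bA')\|}{\|\bA-\bA'\|}.
\]
We write $\Lambda^*(N,K,\gamma)$ for the infimum of $\Lambda(\Phi)$ over the $\gamma$-optimal rank-$K$ rules.
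\end{definition}

A rule may depend on the labels of the simplices and may use unlimited computation. Its output need not be symmetric or commute with $\bA$. Rules are deterministic unless stated otherwise. Keeping the $K$ leading eigenpairs is a $0$-optimal rule with infinite amplification.

Proofs not given in the text are in Appendices \ref{app:acc}--\ref{app:graphs}.

\section{Stable Truncation by Shrinkage}\label{sec:upper}

We first describe the rules that will turn out to be optimal, and then bound their amplification.

\subsection{Accuracy and Computational Cost}

With $\tau=\lambda_{K+1}(\bA)$ and $0<\gamma\le1$, define
\begin{equation}\label{eq:rule}
\Phi_0(\bA)=(\bA-\tau\bI)_+,\qquad
\Phi_\gamma(\bA)=\frac1\gamma\int_0^\gamma\big(\bA-(1+s)\tau\bI\big)_+\,ds.
\end{equation}
For $\bA=e^{-t\bL}$, both rules need only the $K+1$ lowest eigenpairs of $\bL$.

\begin{proposition}\label{prop:acc}
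For $0\le\gamma\le1$, the map $\Phi_\gamma$ is a $\gamma$-optimal rank-$K$ rule. For $1\le p<\infty$ and $1\le K'\le K$, it satisfies
\[
\|\bA-\Phi_\gamma(\bA)\|_{S_p}\le(1+\gamma)\Big(\frac{K+1}{K+1-K'}\Big)^{1/p}\opt_{K',p}(\bA).
\]
\end{proposition}

\subsection{Stability Analysis}

\begin{theorem}\label{thm:upper}
For $1\le K<N$ and $0<\gamma\le1$,
\[
\Lambda(\Phi_0)\le\frac1\pi\ln\min\{K,N-K\}+C,\qquad
\Lambda(\Phi_\gamma)\le\frac1\pi\ln\ln\frac e\gamma+C.
\]
\end{theorem}

Together with \eqref{eq:source} and the triangle inequality, this gives a stability guarantee for a truncated model.

\begin{corollary}
Apply $\Phi_\gamma$, with $0\le\gamma\le1$, to both filters in \eqref{eq:filter}. For fixed initial signals, perturbing the incidence matrices changes the output by at most
\[
\Lambda(\Phi_\gamma)\Big[t_d\delta_de^{t_d\delta_d}\big(\|\mathbf x_{k,d}\|+\|\mathbf x_k\|\big)+t_u\delta_ue^{t_u\delta_u}\big(\|\mathbf x_{k,u}\|+\|\mathbf x_k\|\big)\Big],
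\]
where $\delta_d$ and $\delta_u$ are the values of $\delta$ in \eqref{eq:source} for the two Laplacians.
\end{corollary}

The bracket is the bound of \cite[Theorem 4.4]{cosimo}. We next show that the factor in front of it cannot be removed by choosing another rule of the same accuracy.

\section{Understanding the Limits of Stable Truncation}

We treat accuracy in spectral norm first. We then turn to Schatten norms, where the obstruction is of a different kind.

\subsection{Accuracy in Spectral Norm}

\begin{theorem}\label{thm:main}
Let $\mu=\min\{K,N-K,\ln(1/\gamma)\}$, with $\ln(1/0)=\infty$. If $\mu\ge3$, then
\[
\frac1\pi(\ln\mu-\ln\ln\mu)-C\ \le\ \Lambda^*(N,K,\gamma)\ \le\ \frac1\pi\ln\mu+C.
\]
\end{theorem}

Thus exact optimality is incompatible with a stability constant that is uniform in $K$ and $N$. On the other hand, a very small loss of accuracy restores uniformity. When $K$ and $N-K$ are unrestricted, the best excess error at amplification $\Lambda\to\infty$ is $\gamma=\exp(-e^{(\pi+o(1))\Lambda})$.

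The lower bound uses matrices that all have the same spectrum. Their eigenvalues approach $\lambda_{K+1}$ from above and from below, at interlaced geometric distances. The rank constraint forces the output to nearly annihilate the eigenvectors of $\lambda_{K+1}$, and stability carries this over to nearby eigenvalues. A Schur complement then shows that the diagonal response is negligible below the cut-off, while accuracy makes it grow at least linearly above. These two constraints are convex, unlike the rank constraint, so they survive averaging over rotations. The averaged map responds to a small rotation like a triangular truncation.

\begin{remark}\label{rem:random}
The lower bound also holds for randomized rules $\Phi_\omega$, jointly measurable in the seed $\omega$ and the input, that are $\gamma$-optimal for every $\omega$. In this case the numerator in the definition of $\Lambda$ is $(\E_\omega\|\Phi_\omega(\bA)-\Phi_\omega(\bA')\|^2)^{1/2}$.
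\end{remark}

\subsection{Accuracy in Frobenius and Schatten Norms}

The squared Frobenius error of a filter is its mean squared output error on white noise. In this norm, a stable rule cannot be close to optimal on all inputs. We allow the rule a rank $K$ that may exceed the rank $K'$ of the approximation it competes with.

\begin{theorem}\label{thm:schatten}
Let $1\le p<\infty$ and $1\le K'\le K\le N-2$. Let $\Phi$ be a rank-$K$ rule such that
\begin{equation}\label{eq:alpha}
\|\bA-\Phi(\bA)\|_{S_p}\le\alpha\opt_{K',p}(\bA)\qquad\text{for all }\bA\in\mathcal H_N.
\end{equation}
Then
\[
\alpha\ge\Big(\frac{K+1}{K+1-K'}\Big)^{1/p}\Big(1-C\Lambda(\Phi)\sqrt{K/N}\Big).
\]
\end{theorem}

Proposition \ref{prop:acc} and Theorem \ref{thm:upper} supply the matching upper bound.

\begin{corollary}\label{cor:schatten}
Fix $p$, $K'$ and $K$, and let $N\to\infty$. Among rank-$K$ rules with amplification $o(\sqrt N)$, the smallest limiting value of $\alpha$ in \eqref{eq:alpha} is $\big(\frac{K+1}{K+1-K'}\big)^{1/p}$. It is attained by $\Phi_0$, whose amplification is bounded independently of $N$.
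\end{corollary}

At equal ranks, the loss in Frobenius norm is $\sqrt{K+1}$. To bring the squared error within a factor $1+\varepsilon$ of the best rank-$K'$ error, such a rule needs $K+1\ge K'(1+1/\varepsilon)$. For some ranks, continuity alone forces the same loss.

\begin{proposition}\label{prop:cont}
Suppose that $K+1$ is a power of two and that $N$ is sufficiently large in terms of $K$. Then every continuous rank-$K$ rule satisfying \eqref{eq:alpha} has $\alpha\ge\big(\frac{K+1}{K+1-K'}\big)^{1/p}$.
\end{proposition}

\section{Results on Concrete Complexes}\label{sec:concrete}

The set $\mathcal H_N$ contains filters far from those of any simplicial complex. The next two results show that the obstruction in Theorem \ref{thm:main} does not depend on such inputs.

\subsection{Small Perturbations of an Incidence Matrix}

Let $\bB_2$ be the edge-to-triangle incidence matrix of the complex containing all triangles on $n$ nodes. Put $N=\binom n2$ and $t=1/n$. Here the approximation may depend on the perturbed incidence matrix itself, and not only on its filter.

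\begin{theorem}\label{thm:incidence}
Let $m=\min\{K-n+1,N-K\}$ exceed a sufficiently large absolute constant, and let $0<\epsilon_0\le1$. Suppose that $\Psi$ assigns to each real matrix $\bB$ with $\|\bB-\bB_2\|\le\epsilon_0$ a best rank-$K$ approximation of $e^{-t\bB\bB^\top}$ in spectral norm. Then two such matrices $\bB\ne\bB'$ satisfy
\[
\|\Psi(\bB)-\Psi(\bB')\|\ge c\,(\ln m)\sqrt t\,\|\bB-\bB'\|.
\]
\end{theorem}

For the same pair, \eqref{eq:source} bounds the change of the exact filter by $C\sqrt t\,\|\bB-\bB'\|$. Hence no constant multiple of \eqref{eq:source} holds for optimal truncations uniformly over pairs of perturbed complexes.

\subsection{Unweighted Graphs}

We now exclude real-valued perturbations altogether. Let $\mathcal G_N$ be the finite set of node filters $e^{-(2/N)\bL_0}$, where $\bL_0$ is the Laplacian of a simple graph on $N$ labeled nodes.

\begin{theorem}\label{thm:graphs}
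Let $3\le K\le N^{1/10}$ and $\nu=\min\{K,\ln N\}$. The smallest amplification of a $0$-optimal rank-$K$ rule defined only on $\mathcal G_N$ lies between $\frac1\pi(\ln\nu-\ln\ln\nu)-C$ and $\frac1\pi\ln\nu+C$. The rule $\Phi_0$ satisfies the upper bound.
\end{theorem}

In this range, restricting the inputs to graphs has the same leading-order effect as allowing an excess error $\gamma=1/N$.

\section{Conclusion and Limitations}

We have measured how much of the stability of continuous simplicial filters is compatible with a low-rank implementation. In spectral norm, the optimal amplification is $(1/\pi+o(1))\ln\min\{K,N-K,\ln(1/\gamma)\}$ as this minimum grows. In Frobenius norm, deterministic rules with dimension-free amplification lose a factor $\sqrt{K+1}$ in accuracy. Eigenvalue shrinkage meets both limits at the cost of one extra eigenpair.

These are worst-case results about a single filter, and we have not studied their effect on trained networks. In Theorem \ref{thm:incidence}, both matrices are perturbations of the true incidence matrix; we make no claim when one of them is required to equal it. The Schatten lower bounds use projections in general position, which need not be filters of unperturbed complexes. It remains open whether the term $\ln\ln\mu$ in Theorem \ref{thm:main} can be removed, and which ratio continuous rules can reach for general $K$.

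\appendix

\section{Proof of Proposition \ref{prop:acc}}\label{app:acc}

\begin{proof}
Write $\lambda_i=\lambda_i(\bA)$. The matrix $\Phi_\gamma(\bA)$ vanishes on every eigenvector with $\lambda_i\le\tau$, so its rank is at most $K$. The eigenvalues of $\bA-\Phi_\gamma(\bA)$ lie between $0$ and $(1+\gamma)\min\{\lambda_i,\tau\}$, which gives $\gamma$-optimality. Finally,
\[
\sum_i\min\{\lambda_i,\tau\}^p=(K+1)\tau^p+\sum_{i>K+1}\lambda_i^p\le\frac{K+1}{K+1-K'}\sum_{i>K'}\lambda_i^p,
\]
because $\lambda_i\ge\tau$ for $K'<i\le K+1$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

The \emph{multiplier norm} of a kernel $g(x,y)$ is the least constant $M$ such that $\|[g(x_i,y_j)Z_{ij}]\|\le M\|\mathbf Z\|$ for all matrices $\mathbf Z$ and all points $x_i,y_j$ in its domain, with repetitions allowed. A product kernel $a(x)b(y)$ has norm at most $\sup|a|\sup|b|$. More generally, by Schur's bound, a kernel $\langle a(x),b(y)\rangle$ with Hilbert-space-valued factors has norm at most $\sup\|a\|\sup\|b\|$.

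\begin{lemma}\label{lem:kernel}
Let $\kappa(x,y)=x/(x+y)$ for $x>0$ and $y\ge0$.
\begin{enumerate}
\item[(a)] If one of the variables is restricted to $n$ values, the multiplier norm of $\kappa$ is at most $\frac1\pi\ln n+C$.
\item[(b)] If $y$ is restricted to $[\gamma,2]$, where $0<\gamma\le1$, it is at most $\frac1\pi\ln\ln(e/\gamma)+C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first recall the bound for triangular truncation \cite{acn,mathias}. On $\{1,\dots,n\}^2$, the kernel $1[i\ge j]$ is the indicator of $\{0,\dots,n-1\}\subset\mathbb Z_{2n}$ evaluated at $i-j$. The Fourier coefficients of this indicator have modulus $\frac12$ at frequency $0$ and $(2n\sin\frac{\pi l}{2n})^{-1}$ at odd frequencies $l$, and they vanish otherwise. These moduli sum to $\frac1\pi\ln n+O(1)$. Each character is a product kernel of norm one, so the sum bounds the multiplier norm.

For (a), write
\[
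\kappa(x,y)=\int_0^\infty1[sy<x]\,\frac{ds}{(1+s)^2}.
\]
Fix $s$ and sort the $n$ allowed values. The indicator then takes the form $1[i(x)\ge j(y)]$, with $i$ and $j$ in a common range of $n+1$ consecutive integers. The weight has total mass one, so (a) follows.

For (b), let $\bar y=e^{\lfloor\ln y\rfloor}$. It takes at most $\ln(1/\gamma)+2$ values, so (a) applies to $\kappa(x,\bar y)$. The remainder is
\[
\kappa(x,\bar y)-\kappa(x,y)=\int_0^11[e^s\bar y<y]\,\frac{x\,e^s\bar y}{(x+e^s\bar y)^2}\,ds.
\]
We have $xz/(x+z)^2=\int_0^\infty(xe^{-ux})(ze^{-uz})\,u\,du$, and each factor has squared norm $\frac14$ in $L^2(u\,du)$. The remainder therefore has multiplier norm at most $\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\bH,\bH'$ be symmetric, with orthonormal eigenvectors $\bu_i,\bu'_j$ and eigenvalues $h_i,h'_j$. For any function $f$,
\begin{equation}\label{eq:dd}
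\bu_i^\top\big(f(\bH)-f(\bH')\big)\bu'_j=d(h_i,h'_j)\,\bu_i^\top(\bH-\bH')\bu'_j,\qquad d(h,h')=\frac{f(h)-f(h')}{h-h'}.
\end{equation}
When $h_i=h'_j$, both sides vanish for any value of $d$. Now fix $\bA,\bA'\in\mathcal H_N$, with thresholds $\tau,\tau'$. Weyl's inequality gives $|\tau-\tau'|\le\|\bA-\bA'\|$. We may therefore use a common threshold $\sigma\in\{\tau,\tau'\}$ in \eqref{eq:rule}, since this changes one of the two outputs by at most $2\|\bA-\bA'\|$.

\textit{The rule $\Phi_0$.} Apply \eqref{eq:dd} to $f(h)=h_+$, $\bH=\bA-\sigma\bI$ and $\bH'=\bA'-\sigma\bI$. Split both spectra into positive and nonpositive parts. On the two diagonal blocks, $d$ equals $1$ and $0$. On each off-diagonal block, $d=\kappa(x,y)$, where $x$ is the positive eigenvalue and $-y$ the nonpositive one.

If $\sigma=\max\{\tau,\tau'\}$, then $x$ takes at most $K$ values in each block. If $\sigma=\min\{\tau,\tau'\}$, then $y$ takes at most $N-K$ values in each block. The norm of a block anti-diagonal matrix is the larger of the norms of its two blocks. Lemma \ref{lem:kernel}(a), with the better choice of $\sigma$, gives the first bound.

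\textit{The rule $\Phi_\gamma$.} Take $\sigma=\max\{\tau,\tau'\}$. If $\sigma=0$, the outputs are $\bA$ and $\bA'$, and there is nothing to prove. Otherwise they are $\sigma f(\bH)$ and $\sigma f(\bH')$, where
\[
\bH=\bA/\sigma-\bI,\qquad \bH'=\bA'/\sigma-\bI,\qquad f(h)=\frac1\gamma\int_0^\gamma(h-s)_+\,ds.
\]
It suffices to bound the multiplier norm of $d$ on $[-1,\infty)^2$. Split $[-1,\infty)$ into $I_-=[-1,-\gamma)$, $I_0=[-\gamma,\gamma]$ and $I_+=(\gamma,\infty)$.

The kernel $d(h,h')=\int_0^1f'(sh+(1-s)h')\,ds$ lies in $[0,1]$ and is $(1/\gamma)$-Lipschitz in each variable. For $h\in I_0$,
\[
d(h,h')=d(-\gamma,h')+\int_{-\gamma}^{\gamma}1[u<h]\,\partial_ud(u,h')\,du.
\]
This expresses $d$ through product kernels and shows that the strip $h\in I_0$ contributes at most $3$. The same holds for the rest of the strip $h'\in I_0$.

On $I_-\times I_-$ and $I_+\times I_+$, the kernel equals $0$ and $1$. On $I_+\times I_-$, it equals $\kappa(h-\frac\gamma2,\frac\gamma2-h')$, whose second argument lies in $[\gamma,2]$. The block $I_-\times I_+$ is symmetric to this one. These two blocks again contribute the maximum of their norms, and Lemma \ref{lem:kernel}(b) gives the second bound.
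\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We prove a local statement with an additive slack, which also yields the results of Section \ref{sec:concrete}. The cut-off eigenvalue is normalized to one.

\begin{lemma}\label{lem:core}
Let $m$ be an integer above a sufficiently large absolute constant. Let $0<\epsilon\le\frac12$ and $\eta=\epsilon e^{-m}$. Let $\bA_0\succ\mathbf 0$ have exactly $K_0\le K-m$ eigenvalues larger than $1$, all of them at least $1+\epsilon$. Let $W$ be a subspace on which $\bA_0$ is the identity, with $\dim W\ge K-K_0+m$.

Let $\mathcal D$ be the set of matrices $\bA=\bA_0+\bX$ such that $\bX$ is symmetric with range in $W$, $\|\bX\|\le\epsilon$, and $\lambda_{K+1}(\bA)=1$. Suppose that a Borel map $\Phi:\mathcal D\to\R^{N\times N}$ satisfies, for all $\bA,\bA'\in\mathcal D$,
\[
\rank\Phi(\bA)\le K,\qquad\|\bA-\Phi(\bA)\|\le1+\eta^3,\qquad\|\Phi(\bA)-\Phi(\bA')\|\le\Lambda\big(\|\bA-\bA'\|+\eta^2\big).
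\]
Then $\Lambda\ge\frac1\pi(\ln m-\ln\ln m)-C$.
\end{lemma}

\begin{proof}
Replacing $\Lambda$ by $\max\{\Lambda,1\}$ only affects $C$, and there is nothing to prove if $\Lambda>\ln m$. So assume $1\le\Lambda\le\ln m$. Put
\[
r=\Big\lfloor\frac m{3\ln m}\Big\rfloor,\qquad x_i=\epsilon m^{-(2i-1)},\qquad y_i=\epsilon m^{-2i}\qquad(1\le i\le r).
\]
Then
\begin{equation}\label{eq:scales}
x_i\ge my_j\ \text{ if }i\le j,\qquad y_j\ge mx_i\ \text{ if }i>j,\qquad\eta\le e^{-m/3}y_r.
\end{equation}
Let $\mathcal O$ be the set of matrices $\bA_0+\bX$, with $\bX$ symmetric and of range in $W$, such that the spectrum of $\bX$ on $W$ consists of
\[
\epsilon\ \ (K-K_0-r\text{ times}),\qquad x_1,\dots,x_r,\qquad-y_1,\dots,-y_r,
\]
and zeros. There are at least $m-r\ge1$ zeros. Every $\bA\in\mathcal O$ has exactly $K$ eigenvalues larger than $1$, all at least $1+x_r$, and has $\lambda_{K+1}(\bA)=1$. Thus $\mathcal O\subset\mathcal D$. For $\bA\in\mathcal O$, write $\bM=\Phi(\bA)$, and let $\bu_i,\bv_j\in W$ be unit eigenvectors of $\bX$ for $x_i$ and $-y_j$.

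\medskip
\textit{Step 1: the output is small near the cut-off.} We claim that, for every $\bA\in\mathcal O$,
\begin{equation}\label{eq:small}
\|\bM\bu_i\|,\ \|\bM^\top\bu_i\|\le2\Lambda x_i,\qquad\|\bM\bv_j\|,\ \|\bM^\top\bv_j\|\le2\Lambda y_j.
\end{equation}
First let $\bv$ be a unit vector with $\bA\bv=\bv$. The span of $\bv$ and the top $K$ eigenvectors of $\bA$ has dimension $K+1$, so it contains a unit vector of $\ker\bM$. Write this vector as $\beta\bv+\bw$, with $\bw$ in the span of the top $K$ eigenvectors. Accuracy gives $\|\beta\bv+\bA\bw\|\le1+\eta^3$. Since $\beta^2=1-\|\bw\|^2$ and $\|\bA\bw\|\ge(1+\eta)\|\bw\|$, we obtain
\[
2\eta\|\bw\|^2\le\|\bA\bw\|^2-\|\bw\|^2\le3\eta^3.
\]
Hence $\|\bw\|\le2\eta$, $\|\bA\bw\|\le2\eta$ and $|\beta|\ge\frac12$. It follows that
\begin{equation}\label{eq:kill}
\|\bM\bv\|=\frac{\|\bM\bw\|}{|\beta|}\le2\big(\|\bA\bw\|+\|\bA-\bM\|\,\|\bw\|\big)\le12\eta.
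\end{equation}

Now let $\bv$ be one of the vectors $\bu_i,\bv_j$, with $\bX\bv=h\bv$. Choose a unit vector $\bv_0\in W\cap\ker\bX$, and set $\bA'=\bA-h\bv\bv^\top+h\bv_0\bv_0^\top$. Then $\bA'\in\mathcal O$, $\bA'\bv=\bv$ and $\|\bA-\bA'\|=|h|$. Applying \eqref{eq:kill} to $\bA'$ and using \eqref{eq:scales}, we get
\[
\|\bM\bv\|\le12\eta+\Lambda(|h|+\eta^2)\le2\Lambda|h|.
\]
The map $\bA\mapsto\Phi(\bA)^\top$ satisfies the same hypotheses, so \eqref{eq:small} follows.

\medskip
\textit{Step 2: the diagonal response.} We claim that, for every $\bA\in\mathcal O$,
\begin{equation}\label{eq:diag}
\Big(1-\frac1m\Big)x_i\le\bu_i^\top\bM\bu_i\le2\Lambda x_i,\qquad|\bv_j^\top\bM\bv_j|\le\frac{24\Lambda^2}m\,y_j.
\end{equation}
Accuracy gives $\bu_i^\top\bM\bu_i\ge x_i-\eta^3$. Together with \eqref{eq:scales} and \eqref{eq:small}, this proves the first part.

For the second part, let the columns of $\bV$ be $K$ orthonormal top eigenvectors of $\bA$, including the $\bu_i$. Put $\bD=\bV^\top\bA\bV-\bI$ and $\bG=\bV^\top\bM\bV$. The matrix $\bD$ is diagonal, with entries at least $x_r$. Accuracy gives
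\[
\bz^\top\bG\bz\ge\bz^\top\bD\bz-\eta^3\|\bz\|^2\ge\tfrac12\bz^\top\bD\bz\qquad(\bz\in\R^K).
\]
So $\bG$ is invertible and $\|\bD^{1/2}\bG^{-1}\bD^{1/2}\|\le2$. The compression of $\bM$ to the $K+1$ columns of $[\bV,\bv_j]$ is singular, so the Schur complement of $\bG$ in it vanishes. Therefore
\begin{equation}\label{eq:schur}
|\bv_j^\top\bM\bv_j|=|\bv_j^\top\bM\bV\bG^{-1}\bV^\top\bM\bv_j|\le2\,\|\bD^{-1/2}\bV^\top\bM^\top\bv_j\|\,\|\bD^{-1/2}\bV^\top\bM\bv_j\|.
\end{equation}
Each diagonal entry of $\bD$ is either at least $my_j$ or equal to some $x_i$ with $i>j$. By \eqref{eq:small},
\[
\|\bD^{-1/2}\bV^\top\bM\bv_j\|^2\le\frac{\|\bM\bv_j\|^2}{my_j}+\sum_{i>j}\frac{\|\bM^\top\bu_i\|^2}{x_i}\le\frac{4\Lambda^2y_j}m+4\Lambda^2\sum_{i>j}x_i\le\frac{12\Lambda^2y_j}m.
\]
The same bound holds with $\bM^\top$ in place of $\bM$. Substituting both into \eqref{eq:schur} proves \eqref{eq:diag}.

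\medskip
\textit{Step 3: averaging.} Let $\bR$ be a Haar-random orthogonal transformation of $W$, extended by the identity on $W^\perp$. It commutes with $\bA_0$, so conjugation by $\bR$ preserves $\mathcal O$. Define
\[
\bar\Phi(\bA)=\E\big[\bR^\top\Phi(\bR\bA\bR^\top)\bR\big]\qquad(\bA\in\mathcal O).
\]
The outputs of $\bar\Phi$ may have large rank. However, $\bar\Phi$ still satisfies \eqref{eq:diag} and the stability hypothesis, because these conditions are convex. It also satisfies $\bar\Phi(\bR\bA\bR^\top)=\bR\bar\Phi(\bA)\bR^\top$ for every such $\bR$.

Fix $\bA\in\mathcal O$ and let $\bar\bM=\bar\Phi(\bA)$. The reflection $\bI-2\bu_i\bu_i^\top$ commutes with $\bA$, and hence with $\bar\bM$. So $\bu_i$ is both a left and a right eigenvector of $\bar\bM$, with some eigenvalue $a_i$. The same holds for $\bv_j$, with some eigenvalue $b_j$. Put $\ell_{ij}=(a_i-b_j)/(x_i+y_j)$. By \eqref{eq:scales} and \eqref{eq:diag},
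\begin{equation}\label{eq:tri}
\ell_{ij}\ge1-\frac{26\Lambda^2}m\ \text{ if }i\le j,\qquad|\ell_{ij}|\le\frac{26\Lambda^2}m\ \text{ if }i>j.
\end{equation}

\medskip
\textit{Step 4: a test rotation.} Let $T_{ij}=(j-i+\frac12)^{-1}$ for $1\le i,j\le r$. The numbers $(l+\frac12)^{-1}$, $l\in\mathbb Z$, are the Fourier coefficients of $\mathrm i\pi e^{-\mathrm i\theta/2}$ on $(0,2\pi)$. Hence the Toeplitz matrix $\mathbf T$ has norm at most $\pi$. Define the skew-symmetric matrix
\[
\bO=\sum_{i,j}\frac{T_{ij}}{x_i+y_j}\,(\bv_j\bu_i^\top-\bu_i\bv_j^\top).
\]
Direct computation gives
\[
[\bO,\bA]=\sum_{i,j}T_{ij}(\bu_i\bv_j^\top+\bv_j\bu_i^\top),\qquad\bu_i^\top[\bO,\bar\bM]\bv_j=T_{ij}\ell_{ij}.
\]
In particular, $\|[\bO,\bA]\|\le\pi$. Test $[\bO,\bar\bM]$ on the unit vectors $r^{-1/2}\sum_i\bu_i$ and $r^{-1/2}\sum_j\bv_j$. We have $T_{ij}>0$ for $i\le j$, and $\frac1r\sum_{i,j}|T_{ij}|\le C\ln m$. So \eqref{eq:tri} gives
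\begin{equation}\label{eq:log}
\|[\bO,\bar\bM]\|\ge\frac1r\sum_{l=0}^{r-1}\frac{r-l}{l+\frac12}-\frac{C\Lambda^2\ln m}m\ge\ln r-C.
\end{equation}

Finally, take $\bR=e^{\eta\bO}$. Then $\|\bR\bA\bR^\top-\bA\|\le\eta\|[\bO,\bA]\|\le\pi\eta$. By \eqref{eq:scales}, $\eta\|\bO\|\le2r\eta/y_r\le1/m$. Taylor's formula therefore gives
\[
\big\|\bR\bar\bM\bR^\top-\bar\bM-\eta[\bO,\bar\bM]\big\|\le\frac{\eta^2}2\big\|[\bO,[\bO,\bar\bM]]\big\|\le\frac\eta m\|[\bO,\bar\bM]\|.
\]
Since $\bR\bar\bM\bR^\top=\bar\Phi(\bR\bA\bR^\top)$, the stability of $\bar\Phi$ yields
\[
\eta\Big(1-\frac1m\Big)\|[\bO,\bar\bM]\|\le\Lambda(\pi\eta+\eta^2).
\]
With \eqref{eq:log} and $\Lambda\le\ln m$, this gives $\pi\Lambda\ge\ln r-C$. The lemma follows from the choice of $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from Proposition \ref{prop:acc} and Theorem \ref{thm:upper}, using the better of $\Phi_0$ and $\Phi_\gamma$. For the lower bound, we may assume that $\mu$ is large by increasing $C$. Given a $\gamma$-optimal rule $\Phi$ of finite amplification, apply Lemma \ref{lem:core} to $\bA\mapsto2\Phi(\bA/2)$, with
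\[
\bA_0=\bI,\qquad K_0=0,\qquad W=\R^N,\qquad\epsilon=\tfrac12,\qquad m=\lfloor\mu/4\rfloor.
\]
The accuracy hypothesis holds because $\gamma\le e^{-4m}\le\eta^3$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:random}]
The bounds \eqref{eq:kill}, \eqref{eq:schur} and $\bu_i^\top\bM\bu_i\ge x_i-\eta^3$ hold for every seed. By the triangle inequality, \eqref{eq:small} holds in root mean square. By the Cauchy--Schwarz inequality, \eqref{eq:diag} then holds for $\E_\omega\bM$. The map $\E_\omega\Phi_\omega$ is $\Lambda$-Lipschitz, and Steps 3 and 4 apply to it because they do not use the rank.
\end{proof}

\section{Proof of Theorem \ref{thm:schatten}}

\begin{proof}
Assume that $\Lambda=\Lambda(\Phi)$ is finite. Let $n=K+1$, and let $\mathcal V$ be the Stiefel manifold of $N\times n$ matrices with orthonormal columns. For $\bU\in\mathcal V$, define
\[
F(\bU)=\bU^\top\Phi(\bU\bU^\top)\bU\in\R^{n\times n}.
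\]
This matrix is singular, and $F(\bU\bR)=\bR^\top F(\bU)\bR$ for all $\bR\in O(n)$. Compression does not increase Schatten norms, so \eqref{eq:alpha} gives
\begin{equation}\label{eq:compress}
\alpha\,(n-K')^{1/p}\ge\|\bI-F(\bU)\|_{S_p}\ge n^{1/p}\big(1-\|F(\bU)\|\big).
\end{equation}
It remains to find a $\bU$ for which $F(\bU)$ is small.

By \eqref{eq:alpha}, $\Phi(\mathbf 0)=\mathbf 0$, so $\|\Phi(\bA)\|\le\Lambda$ on $\mathcal H_N$. Consequently $\|F(\bU)-F(\bU')\|\le4\Lambda\|\bU-\bU'\|_{S_2}$. Let $\bU$ be uniform on $\mathcal V$. Then $\E F(\bU)$ commutes with $O(n)$, so it equals $b\bI$ for some real $b$.

We use concentration of measure on $SO(N)$ \cite[Chapter 5]{meckes}, which passes to $\mathcal V$ because $n<N$. It states that a real function $g$ that is $1$-Lipschitz in Frobenius norm satisfies $\Pr(|g-\E g|>s)\le2e^{-cNs^2}$. Apply it to $\bz^\top F(\bU)\bz'/(4\Lambda)$ for all $\bz,\bz'$ in a $\frac14$-net of the unit sphere of $\R^n$ with at most $9^n$ points. The norm of a matrix is at most twice the maximum of its bilinear form on this net. A union bound therefore gives a $\bU$ with
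\[
\|F(\bU)-b\bI\|\le\zeta:=C\Lambda\sqrt{n/N}.
\]
Evaluating on a unit vector of $\ker F(\bU)$ shows that $|b|\le\zeta$. Hence $\|F(\bU)\|\le2\zeta$, and \eqref{eq:compress} completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:cont}}

We use the following Borsuk--Ulam property, stated for $p$-toral groups in \cite{dolkar}, where it is applied to Stiefel manifolds in the same way. \emph{For every finite $2$-group $\Gamma$ and every finite-dimensional real representation $E$, there is an integer $q$ such that every continuous equivariant map from a $q$-connected free $\Gamma$-space to $E$ takes a value fixed by $\Gamma$.}

\begin{proof}
Keep $n$, $\mathcal V$ and $F$ from the previous proof, with $n=2^j$. Index the coordinates of $\R^n$ by $\mathbb Z_2^j$. Let $\Gamma\subset O(n)$ be generated by the sign changes of coordinates and the translations of the index. It is a finite $2$-group. A matrix commuting with all sign changes is diagonal, and if it also commutes with the translations, it is scalar.

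The group $\Gamma$ acts freely on $\mathcal V$, which is $(N-n-1)$-connected. The map $F$ is continuous and equivariant for the conjugation action on $\R^{n\times n}$. For large $N$, some $F(\bU)$ is therefore scalar. It is also singular, so it is zero, and \eqref{eq:compress} gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:incidence}}

\begin{proof}
For the complete $2$-complex, $\bB_1^\top\bB_1+\bB_2\bB_2^\top=n\bI$ and $\bB_1\bB_2=\mathbf 0$. Hence $t\bB_2\bB_2^\top=\bP$ is the orthogonal projection onto $W=\ker\bB_1$, which has codimension $n-1$. Put $\bA_0=\bP+e(\bI-\bP)$ and $K_0=n-1$. These data meet the conditions of Lemma \ref{lem:core} for every $0<\epsilon\le\frac12$.

The function $\varphi(x)=\sqrt{1-\ln(1+x)}$ is analytic in the unit disk, and $\varphi(0)=1$. Its power series gives $\|\varphi(\bX)-\varphi(\bX')\|\le C\|\bX-\bX'\|$ whenever $\|\bX\|,\|\bX'\|\le\frac12$. For $\bA=\bA_0+\bX\in\mathcal D$, set $\bB(\bA)=\varphi(\bX)\bB_2$. Then $t\bB(\bA)\bB(\bA)^\top=\bP-\ln(\bI+\bX)$, so
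\[
e^{-t\bB(\bA)\bB(\bA)^\top}=\bA/e,\qquad\sqrt t\,\|\bB(\bA)-\bB(\bA')\|\le C\|\bA-\bA'\|.
\]
Choose $\epsilon$ so small that $\|\bB(\bA)-\bB_2\|\le\epsilon_0$ on $\mathcal D$.

Suppose that $\|\Psi(\bB)-\Psi(\bB')\|\le\Lambda_0\sqrt t\,\|\bB-\bB'\|$ for all admissible pairs. Then $\bA\mapsto e\,\Psi(\bB(\bA))$ satisfies the hypotheses of Lemma \ref{lem:core} with $\Lambda=C\Lambda_0$. For large $m$, this forces $\Lambda_0\ge c\ln m$. The theorem follows after halving $c$.
\end{proof}

\section{Proof of Theorem \ref{thm:graphs}}\label{app:graphs}

\begin{proof}
Let $t=2/N$.

\textit{Upper bound.} Theorem \ref{thm:upper} already gives the bound $\frac1\pi\ln K+C$. Graph Laplacians have norm at most $N$, so all filters in $\mathcal G_N$ are at least $e^{-2}\bI$. For two of them,
\[
\|\ln\bA-\ln\bA'\|=\Big\|\int_0^\infty(\bA+s\bI)^{-1}(\bA-\bA')(\bA'+s\bI)^{-1}\,ds\Big\|\le e^2\|\bA-\bA'\|.
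\]
Distinct graph Laplacians differ by at least $1$ in norm, so distinct filters satisfy $\|\bA-\bA'\|\ge2e^{-2}/N$. By \eqref{eq:rule}, the outputs of $\Phi_0$ and $\Phi_{1/N}$ differ by at most $1/(2N)$. Hence the amplification of $\Phi_0$ on $\mathcal G_N$ is also at most $\Lambda(\Phi_{1/N})+4\le\frac1\pi\ln\ln N+C$.

\textit{Lower bound.} We may assume that $\nu$, and hence $N$, is large. Choose $2K$ disjoint sets of nodes, each of size $2\lfloor N/(4K)\rfloor\ge N/(4K)$. On each set, take a vector with equally many entries $+1$ and $-1$, extended by zero. Let $W$ be the span of these vectors. Then $W$ is orthogonal to the all-ones vector $\mathbf 1$, and the diagonal entries of the projection onto $W$ are at most $4K/N$. We use Lemma \ref{lem:core} with
\[
\bA_0=\bI+\frac{e-1}N\mathbf 1\mathbf 1^\top,\qquad K_0=1,\qquad\epsilon=\frac1{8K},\qquad m=\lfloor\nu/100\rfloor.
\]
Since $K\le N^{1/10}$ and $m\le(\ln N)/100$, we have $\eta^3\ge N^{-0.33}/512$.

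For $\bA=\bA_0+\bX\in\mathcal D$, let $\bY=-\ln(\bI+\bX)$. It is symmetric, has range in $W$, and has norm at most $2\epsilon$. Thus $|Y_{ij}|\le2\epsilon\cdot4K/N=1/N$. Draw a random graph by including each edge $\{i,j\}$ independently with probability $(1-NY_{ij})/2$. Its Laplacian satisfies
\[
\E[t\bL_0]=\bI-\frac1N\mathbf 1\mathbf 1^\top+\bY=-\ln(\bA/e).
\]
The first equality holds because the off-diagonal entries agree and both sides have zero row sums.

The matrix $\bL_0-\E\bL_0$ is a sum of independent centered symmetric matrices of norm at most $2$, and the sum of their expected squares has norm at most $N/2$. The matrix Bernstein inequality \cite{tropp} gives
\[
\Pr\big(\|\bL_0-\E\bL_0\|>s\big)\le2N\exp\Big(-\frac{s^2}{N+4s/3}\Big).
\]
So some graph has $\|\bL_0-\E\bL_0\|\le C\sqrt{N\ln N}$. By Duhamel's formula, $\bH\mapsto e^{-\bH}$ is $1$-Lipschitz on positive semidefinite matrices. Let $g(\bA)$ be the member of $\mathcal G_N$ nearest to $\bA/e$, with ties broken by a fixed order. Then $g$ is Borel, and
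\[
\|e\,g(\bA)-\bA\|\le\zeta:=C\sqrt{(\ln N)/N}.
\]
For large $N$, we have $2\zeta\le\eta^3$.

Now let $\Phi$ be a $0$-optimal rank-$K$ rule on $\mathcal G_N$ with amplification $\Lambda$, and define $\Phi'(\bA)=e\,\Phi(g(\bA))$ on $\mathcal D$. Weyl's inequality and the triangle inequality give
\[
\|\bA-\Phi'(\bA)\|\le1+2\zeta,\qquad\|\Phi'(\bA)-\Phi'(\bA')\|\le\Lambda\big(\|\bA-\bA'\|+2\zeta\big).
\]
Lemma \ref{lem:core} applies to $\Phi'$ and yields $\Lambda\ge\frac1\pi(\ln\nu-\ln\ln\nu)-C$.
\end{proof}

\end{document}
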